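# How Many Sources Can the Khatri-Rao Subspace Criterion Identify?

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Khatri-Rao (KR) subspace criterion identifies a mixing matrix from the Hermitian rank-one matrices in the span of the local covariances. With $N$ sensors, a count of equations and unknowns suggests a limit of $N^2-2N+2$ sources, and unconstrained complex PARAFAC cannot exceed this limit. We show that the KR criterion can. Assuming exact covariances and linearly independent source power profiles, the largest number of identifiable sources lies between $N^2-7$ and $N^2-4$ for every $N\ge12$. For real mixtures and $N\ge8$, it lies between $\binom{N+1}{2}-24$ and $\binom{N+1}{2}-3$. The mixing matrices attaining the lower bounds are specially constructed, and can be recovered in polynomially many exact arithmetic operations. Complex examples beyond the count are necessarily nongeneric and sensitive to noise.**

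## I. Introduction

Lee, Ma, Chiou, Chan and Chi [1] proposed to identify a mixture of quasi-stationary sources by solving $\mathbf a^*\otimes\mathbf a\in\mathcal R(\mathbf A^*\odot\mathbf A)$ for one column at a time. They observed that this criterion is unambiguous when the $N\times K$ mixing matrix $\mathbf A$ has full column rank. We ask for the largest $K$ at which it is unambiguous for *some* mixing matrix.

The available results point to an answer near $N^2-2N$. The journal version [2] of [1] reaches $K\le2N-2$ under a Kruskal-rank assumption. For generic complex mixtures, Domanov and De Lathauwer [3] reach $K\le(N-1)^2$. Moreover, the criterion consists of $N^2-K$ real equations in $2N-2$ real unknowns, so a continuum of solutions is expected once $K>N^2-2N+2$.

For real mixtures, generic identifiability holds up to $\binom N2$ sources [4], and Wang and Seigal [5] proved that it fails beyond $\binom N2+1$. Stably identifiable real matrices are studied in [6]. Wang and Seigal also construct special identifiable matrices with more columns. Their setting allows the columns to have linearly dependent outer products, which the covariance model here does not.

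We prove that, over all mixing matrices, the number of equations needed is bounded independently of $N$. For $N\ge12$ there are seven Hermitian forms with exactly $N^2-7$ common zeros up to scale, and the outer products of these zeros are linearly independent. Three forms never suffice. The best attainable codimension of the KR subspace is therefore between 4 and 7, rather than about $2N$. We know of no earlier identifiable family with bounded codimension.

Two classical ideas enter the construction. The first is that a sum of squares can vanish exactly on a grid of real points, as in [7]. The second is to cut a family of subspaces by a generic hyperplane and then choose independent representatives [8], [9].

## II. Problem Statement

We use the noiseless local covariance model of [1],

$$\mathbf R_m=\sum_{k=1}^K d_{mk}\,\mathbf a_k\mathbf a_k^H,\qquad m=1,\dots,M, \tag{1}$$

where the power matrix $[d_{mk}]\in\mathbb R^{M\times K}$ has full column rank. Let $\mathbb H_N$ be the real vector space of $N\times N$ Hermitian matrices. The covariances span the KR subspace

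$$\mathcal S(\mathbf A)=\operatorname{span}_{\mathbb R}\{\mathbf a_1\mathbf a_1^H,\dots,\mathbf a_K\mathbf a_K^H\}\subset\mathbb H_N,$$

and the criterion reads $\mathbf a\mathbf a^H\in\mathcal S(\mathbf A)$. We call $\mathbf A$ *identifiable* if:

- (I1) The matrices $\mathbf a_k\mathbf a_k^H$ are linearly independent.
- (I2) Every solution of $\mathbf a\mathbf a^H\in\mathcal S(\mathbf A)$ is a multiple of a column of $\mathbf A$.

Let $K_{\mathbb C}(N)$ be the largest number of columns of an identifiable matrix with $N$ rows. Define $K_{\mathbb R}(N)$ in the same way, with $\mathbf A$ and $\mathbf a$ real. Deleting columns preserves identifiability, so all smaller values of $K$ are also attained.

Our lower bounds rest on the following observation. Suppose that a system of homogeneous real-linear equations in $\mathbf a\mathbf a^H$ has exactly $K$ nonzero solutions up to scale, and that their outer products are independent. Every matrix in the span of these outer products satisfies the system. Hence the solutions form an identifiable matrix.

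## III. An Upper Bound

### A. Some Basic Results

We use three published results.

i) (Convexity [10], [11].) In dimension at least three, the image of the unit sphere under two real quadratic forms, or under three complex Hermitian forms, is convex.

ii) (Rado's theorem [9], in the defect form of [12].) Let $\{\mathcal E_\alpha\}$ be a finite family of subspaces. Suppose that deleting any $s\ge0$ members leaves a family whose sum has dimension at least $d-s$. Then one can choose $d$ linearly independent vectors from $d$ distinct members.

iii) (Few quadrics [13].) Given $k$ real quadratic polynomials in $\nu$ variables, one can compute a point in each connected component of their common real zero set in $\nu^{O(k)}$ arithmetic operations. The points are returned in exact algebraic form.

### B. Three Equations Do Not Suffice

**Theorem 1. (Upper bound)** *For $N\ge4$, we have $K_{\mathbb C}(N)\le N^2-4$ and $K_{\mathbb R}(N)\le\binom{N+1}2-3$.*

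*Proof:* Let $\mathbf A$ be identifiable. Suppose first that every positive semidefinite (PSD) matrix in $\mathcal S(\mathbf A)$ has nonnegative coefficients in the basis $\{\mathbf a_k\mathbf a_k^H\}$. Then $\sum_{k<K}\mathbf a_k\mathbf a_k^H$ is singular, since otherwise we could subtract a small multiple of $\mathbf a_K\mathbf a_K^H$. Thus $K-1$ columns lie in a hyperplane. By (I1), $K\le(N-1)^2+1$ in the complex case and $K\le\binom N2+1$ in the real case. The claimed bounds follow.

Otherwise, some PSD matrix $\mathbf X\in\mathcal S(\mathbf A)$ has a negative coefficient. Whenever the range of $\mathbf X$ contains a column $\mathbf a_k$, subtract the largest multiple of $\mathbf a_k\mathbf a_k^H$ that keeps $\mathbf X$ PSD. This lowers the rank and increases no coefficient. We end with a nonzero PSD matrix $\mathbf X\in\mathcal S(\mathbf A)$ whose range contains no column. A generic hyperplane $\mathcal V$ containing this range also contains no column.

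If the claimed bound fails, then $\mathcal S(\mathbf A)$ is defined by at most three forms, or two in the real case. The eigendecomposition of $\mathbf X$ puts the origin in the convex hull of the image of the unit sphere of $\mathcal V$ under these forms. By i), the forms have a nonzero common zero in $\mathcal V$. This contradicts (I2). ■

## IV. A System of Seven Equations

Fix $n\ge2$ and write $\mathbf a=(\mathbf y,\mathbf w)\in\mathbb C^n\times\mathbb C^3$. Six equations will confine $\mathbf y$ to $n^2$ directions and $\mathbf w$ to two circles for each direction. A seventh will select finitely many points from these circles.

### A. Arcs

Choose $n$-periodic sequences $\mathbf u_r,\mathbf v_r\in\mathbb R^3$ such that any three of $\mathbf u_1,\dots,\mathbf u_n,\mathbf v_1,\dots,\mathbf v_n$ are linearly independent. Distinct vectors of the form $(1,t,t^2)$ will do. Extend every $\mathbf y\in\mathbb C^n$ to all integer indices by $y_{r+n}=jy_r$, where $j=\sqrt{-1}$, and put

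$$\mathbf f_r(\mathbf y)=y_r\mathbf v_r-y_{r+1}\mathbf u_{r+1}. \tag{2}$$

Then $\mathbf f_{r+n}=j\mathbf f_r$.

An *arc* is an integer interval $\alpha=[p,q]$ of length $1\le q-p+1\le n$. We identify an arc with its *translates* by multiples of $n$, so there are $n^2$ arcs. We write $\beta\subset\alpha$ if $\alpha$ contains a translate of $\beta$. An arc is *short* if its length is less than $n$.

For $\alpha=[p,q]$, let $\boldsymbol\lambda_\alpha=\mathbf u_p\times\mathbf v_q$ and define $\mathbf y_\alpha$ by

$$y_p=1,\qquad y_{r+1}=y_r\,\frac{\boldsymbol\lambda_\alpha^T\mathbf v_r}{\boldsymbol\lambda_\alpha^T\mathbf u_{r+1}},\quad p\le r\le p+n-2. \tag{3}$$

The entries are real and nonzero on $[p,q]$, and zero on $[q+1,p+n-1]$. Translating $\alpha$ only multiplies $\mathbf y_\alpha$ by a power of $j$.

**Lemma 1.** *The matrices $\mathbf y_\alpha\mathbf y_\alpha^H$ form a basis of $\mathbb H_n$. Moreover, nonzero vectors $\mathbf y\in\mathbb C^n$ and $\boldsymbol\lambda\in\mathbb R^3$ satisfy $\boldsymbol\lambda^T\mathbf f_r(\mathbf y)=0$ for all $r$ if and only if they are multiples of $\mathbf y_\alpha$ and $\boldsymbol\lambda_\alpha$ for one arc $\alpha$.*

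*Proof:* For $\beta=[p',q']$, consider the Hermitian form $\mathrm{Re}(y_{p'}^*y_{q'})$ at $\mathbf y=\mathbf y_\alpha$. It is nonzero if $p'$ and $q'$ lie in the same translate of $\alpha$. If they lie in different translates, these are adjacent, and the product is purely imaginary. In all other cases one factor vanishes. Hence the form is nonzero exactly when $\beta\subset\alpha$. Ordered by length, these evaluations give a triangular $n^2\times n^2$ matrix with nonzero diagonal. This proves the first claim.

The linear system $\boldsymbol\lambda^T\mathbf f_r(\mathbf y)=0$, $1\le r\le n$, has determinant

$$\prod_{r=1}^n\boldsymbol\lambda^T\mathbf v_r-j\prod_{r=1}^n\boldsymbol\lambda^T\mathbf u_r .$$

Since $\boldsymbol\lambda$ is real, this vanishes exactly when both products do, that is, when $\boldsymbol\lambda$ is a multiple of some $\boldsymbol\lambda_\alpha$. The equations with $p\le r\le p+n-2$ then give $\mathbf y=y_p\mathbf y_\alpha$. ■

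### B. Six Equations

Attach a real parameter $g_\beta$ to each short arc, with $\sum_\beta|g_\beta|<1$. Define the real symmetric $3\times3$ matrix

$$\mathbf F(\mathbf y)=\mathrm{Re}\Big\{\sum_{r=1}^n\mathbf f_r\mathbf f_r^H+\sum_{\beta=[p,q]\text{ short}}g_\beta\big(\mathbf f_{p-1}\mathbf f_q^H+\mathbf f_q\mathbf f_{p-1}^H\big)\Big\}.$$

The first six equations are

$$\boxed{\mathbf F(\mathbf y)=\mathrm{Re}\{\mathbf w\mathbf w^H\}.} \tag{4}$$

**Lemma 2.** *Up to scale, the nonzero solutions of (4) are*

$$(\mathbf y_\alpha,e^{j\theta}\mathbf w_\alpha)\quad\text{and}\quad(\mathbf y_\alpha,e^{j\theta}\mathbf w_\alpha^*),$$

*where $\theta$ is real, $\alpha=[p,q]$ is any arc, and*

$$\mathbf w_\alpha=\sigma_\alpha\mathbf u_p+e^{j\phi_\alpha}\tau_\alpha\mathbf v_q,\qquad \sigma_\alpha,\tau_\alpha>0,\quad\sin\phi_\alpha\ne0. \tag{5}$$

*If $\alpha$ is short, then $\sigma_\alpha,\tau_\alpha,\cos\phi_\alpha$ depend only on the $g_\beta$ with $\beta\subset\alpha$. When $g_\alpha$ alone varies, $\sigma_\alpha$ and $\tau_\alpha$ are constant, and $\cos\phi_\alpha$ is a nonconstant affine function.*

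*Proof:* For a short arc $[p,q]$, the indices $p-1$ and $q$ differ modulo $n$. Hence, for real $\boldsymbol\lambda$,

$$\Big|\boldsymbol\lambda^T\mathbf F\boldsymbol\lambda-\sum_{r=1}^n|\boldsymbol\lambda^T\mathbf f_r|^2\Big|\le\Big(\sum_\beta|g_\beta|\Big)\sum_{r=1}^n|\boldsymbol\lambda^T\mathbf f_r|^2 .$$

By Lemma 1, $\mathbf F(\mathbf y)$ is positive definite unless $\mathbf y$ is a multiple of some $\mathbf y_\alpha$. Also, $\mathbf F(\mathbf y_\alpha)$ is PSD with kernel $\mathbb R\boldsymbol\lambda_\alpha$. The right side of (4) has rank at most two, and $\mathbf y=\mathbf 0$ forces $\mathbf w=\mathbf 0$. We may therefore take $\mathbf y=\mathbf y_\alpha$ and write

$$\mathbf F(\mathbf y_\alpha)=\sigma_\alpha^2\mathbf u_p\mathbf u_p^T+\tau_\alpha^2\mathbf v_q\mathbf v_q^T+\sigma_\alpha\tau_\alpha\cos\phi_\alpha\,(\mathbf u_p\mathbf v_q^T+\mathbf v_q\mathbf u_p^T).$$

Equation (4) says that $[\mathrm{Re}\,\mathbf w,\mathrm{Im}\,\mathbf w]$ is a $3\times2$ factor of this rank-two matrix. Such a factor is unique up to a rotation or reflection. This gives the two circles.

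Now let $\alpha$ be short. The vectors $\mathbf f_r(\mathbf y_\alpha)$ are real on $[p-1,q]$ and vanish outside its translates. As in Lemma 1, the term of $g_\beta$ in $\mathbf F(\mathbf y_\alpha)$ vanishes unless $\beta\subset\alpha$. Since $\mathbf f_{p-1}=-\mathbf u_p$ and $\mathbf f_q=y_q\mathbf v_q$, the term of $g_\alpha$ is $-g_\alpha y_q(\mathbf u_p\mathbf v_q^T+\mathbf v_q\mathbf u_p^T)$, where $y_q\ne0$. ■

### C. The Seventh Equation

Let $c$ be a complex-linear functional on $\mathbb C^{3\times n}$ and let $\mathbf B\in\mathbb H_n$. The last equation is

$$\boxed{\mathrm{Re}\,c(\mathbf w\mathbf y^H)=\mathbf y^H\mathbf B\mathbf y.} \tag{6}$$

Both (4) and (6) are real-linear in $\mathbf a\mathbf a^H$. By Lemma 1, *the numbers $b_\alpha=\mathbf y_\alpha^H\mathbf B\mathbf y_\alpha$ can be prescribed independently.*

For $\alpha=[p,q]$, put $\xi_\alpha=c(\mathbf u_p\mathbf y_\alpha^H)$ and $\eta_\alpha=c(\mathbf v_q\mathbf y_\alpha^H)$. We require:

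- (G1) For every arc, $\xi_\alpha$ and $\eta_\alpha$ are independent over $\mathbb R$, and $\sigma_\alpha|\xi_\alpha|\ne\tau_\alpha|\eta_\alpha|$ when all $g_\beta=0$.
- (G2) For distinct arcs $[p,q]$ and $[p',q]$, the numbers $\eta_{[p,q]}$ and $\eta_{[p',q]}$ are independent over $\mathbb R$.

Each requirement concerns the values of $c$ at two linearly independent matrices. Hence all of them hold for *generic* $c$, meaning outside a proper real algebraic subset. We keep the $g_\beta$ in a box around zero in which the inequalities in (G1) persist.

On the two circles of an arc, $|c(\mathbf w\mathbf y_\alpha^H)|$ takes the values $|\sigma_\alpha\xi_\alpha+e^{\pm j\phi_\alpha}\tau_\alpha\eta_\alpha|$. By (G1), they are positive and distinct. Denote them by $\mu_\alpha>\mu_\alpha'>0$. Fix the sign of $\sin\phi_\alpha$ so that $\mathbf w_\alpha$ gives the larger value. This sign depends only on $\xi_\alpha$ and $\eta_\alpha$.

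On each circle, (6) equates $b_\alpha$ with a sinusoid in $\theta$ of amplitude $\mu_\alpha$ or $\mu_\alpha'$. This gives Table I.

**TABLE I:** Number of solutions of (4) and (6) belonging to an arc.

| Choice of $b_\alpha$ | On the circle of $\mathbf w_\alpha$ | On the circle of $\mathbf w_\alpha^*$ | Total |
|---|---|---|---|
| $\mu_\alpha$ | 1 | 0 | 1 |
| $(\mu_\alpha+\mu_\alpha')/2$ | 2 | 0 | 2 |
| $\mu_\alpha'$ | 2 | 1 | 3 |
| $\mu_\alpha'/2$ | 2 | 2 | 4 |

## V. Mixtures With Nearly $N^2$ Identifiable Sources

It remains to choose the entries of Table I so that the solutions have independent outer products. The matrix $\mathbf a\mathbf a^H$ has the blocks $\mathbf y\mathbf y^H$, $\mathbf w\mathbf w^H$ and the *cross block* $\mathbf w\mathbf y^H$. Pick one *base solution* for each arc. Subtract its outer product from those of the other solutions of that arc. The differences have zero $\mathbf y$-block, so by Lemma 1 it suffices to make the differences independent.

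Their cross blocks lie in the real vector spaces

$$\mathcal E=\{\mathbf Z\in\mathbb C^{3\times n}:\mathrm{Re}\,c(\mathbf Z)=0\},\qquad\mathcal E_\alpha=\mathcal E\cap\mathcal F_\alpha,$$

where $\mathcal F_\alpha=\operatorname{span}_{\mathbb C}\{\mathbf u_p\mathbf y_\alpha^H,\mathbf v_q\mathbf y_\alpha^H\}$. Here $\dim\mathcal E=6n-1$ and $\dim\mathcal E_\alpha=3$.

### A. A Simple Selection

**Lemma 3.** *Let $1\le p<p'\le q\le n$. Under (G1) and (G2), taking the $q$th column maps $\mathcal E_{[p,q]}\oplus\mathcal E_{[p',q]}$ isomorphically onto $\mathbb C^3$.*

*Proof:* The two images have real dimension three. They lie in $\operatorname{span}_{\mathbb C}\{\mathbf u_p,\mathbf v_q\}$ and $\operatorname{span}_{\mathbb C}\{\mathbf u_{p'},\mathbf v_q\}$, which meet in $\mathbb C\mathbf v_q$. A vector $\zeta\mathbf v_q$ belongs to both images only if $\mathrm{Re}(\zeta\eta_{[p,q]})=\mathrm{Re}(\zeta\eta_{[p',q]})=0$. By (G2), $\zeta=0$. ■

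**Theorem 2. (Bounded codimension)** *We have $K_{\mathbb C}(N)\ge N^2-12$ for $N\ge5$, and $K_{\mathbb R}(N)\ge\binom{N+1}2-24$ for $N\ge8$.*

*Proof:* Set all $g_\beta=0$. Give four solutions to each of the $2n-1$ arcs

$$[1,1],\qquad[1,q],\ [2,q]\quad(2\le q\le n), \tag{7}$$

and one solution to every other arc.

For an arc in (7), put $\mathbf Z=\mathbf w_\alpha\mathbf y_\alpha^H$ and $\mathbf Z'=\mathbf w_\alpha^*\mathbf y_\alpha^H$. These are independent over $\mathbb C$. The four cross blocks are

$$(b_\alpha\pm js)\frac{\mathbf Z}{c(\mathbf Z)},\qquad(b_\alpha\pm js')\frac{\mathbf Z'}{c(\mathbf Z')},$$

with $b_\alpha,s,s'>0$. They are affinely independent, so their differences form a basis of $\mathcal E_\alpha$.

Matrices in $\mathcal E_{[p,q]}$ vanish in columns $q+1,\dots,n$. Applying Lemma 3 for $q=n,n-1,\dots,2$ shows that the sum of the $\mathcal E_\alpha$ over (7) is direct. We obtain an identifiable matrix with $N=n+3$ rows and $n^2+6n-3=N^2-12$ columns.

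For the real case, restrict the same equations to real $\mathbf y$. They become quadratic forms in $(\mathbf y,\mathrm{Re}\,\mathbf w,\mathrm{Im}\,\mathbf w)\in\mathbb R^{n+6}$. If an arc contains both $n$ and $n+1$, the entries $y_n$ and $y_1$ of $\mathbf y_\alpha$ have a nonzero imaginary ratio. Thus exactly the $\binom{n+1}2$ arcs contained in $[1,n]$ survive, and these include (7). The independence argument used only $\mathbf y\mathbf y^T$ and $\mathbf w\mathbf y^T$, so it still applies. With $N=n+6$, the number of solutions is $\binom{n+1}2+6n-3=\binom{N+1}2-24$. ■

### B. A Selection That Fills the Solution Space

We now gain five more complex sources. Let $\mathcal A$ consist of the six arcs contained in $[1,3]$, together with $[2,q]$ and $[3,q]$ for $4\le q\le n$.

**Lemma 4.** *For $n\ge4$ and generic $c$, the spaces $\mathcal E_\alpha$, $\alpha\in\mathcal A$, span $\mathcal E$.*

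*Proof:* Let $\mathcal V_q$ be the space of matrices supported on the first $q$ columns. For $q\ge4$, Lemma 3 gives

$$\mathcal E\cap\mathcal V_q=(\mathcal E\cap\mathcal V_{q-1})+\mathcal E_{[2,q]}+\mathcal E_{[3,q]}.$$

It therefore suffices to show that the first six arcs span $\mathcal E\cap\mathcal V_3$.

If $c\ne0$ on $\mathcal F_\alpha$, then $\mathcal E_\alpha$ is spanned by the matrices $\mathrm{Re}\,c(\mathbf Z)\,\mathbf Z'-\mathrm{Re}\,c(\mathbf Z')\,\mathbf Z$, with $\mathbf Z,\mathbf Z'$ in a fixed real basis of $\mathcal F_\alpha$. These depend polynomially on $c$. Hence one example suffices.

Write $c(\mathbf Z)=\sum_{r=1}^3\mathbf c_r^T\mathbf z_r$ on $\mathcal V_3$, where $\mathbf z_r$ is the $r$th column. Choose

$$\mathbf c_1=\mathbf u_1\times\mathbf v_2,\qquad\mathbf c_3=\mathbf u_2\times\mathbf v_3,\qquad\mathbf c_2^T[\mathbf u_1,\mathbf u_2,\mathbf v_3]=[j,1,1].$$

This $c$ is nonzero on each of the six spaces $\mathcal F_\alpha$.

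Let $c'$ be a complex-linear functional on $\mathcal V_3$ whose real part vanishes on the six spaces $\mathcal E_\alpha$. Then $c'=\rho_{pq}c$ on $\mathcal F_{[p,q]}$, with $\rho_{pq}$ real. After subtracting $\rho_{22}c$, we may assume $\rho_{22}=0$, and we must show that $c'=0$. Below, "testing $\alpha$ with $\mathbf x$" means evaluating the identity for $\alpha$ at $\mathbf x\mathbf y_\alpha^H$.

1. The arc $[2,2]$ gives $\mathbf c_2'=\zeta\,\mathbf u_2\times\mathbf v_2$ for some $\zeta\in\mathbb C$.
2. Testing $[1,1]$ with $\mathbf u_1$ and $[3,3]$ with $\mathbf v_3$ gives $\mathbf c_1'^T\mathbf u_1=\mathbf c_3'^T\mathbf v_3=0$.
3. Testing $[1,2]$ with $\mathbf u_1$ and $[2,3]$ with $\mathbf v_3$ gives $\mathbf c_2'^T\mathbf u_1=j\rho_{12}$ and $\mathbf c_2'^T\mathbf v_3=\rho_{23}$. Thus $\zeta$ is both imaginary and real, and $\zeta=\rho_{12}=\rho_{23}=0$.
4. Testing $[1,2]$ with $\mathbf v_2$ and $[2,3]$ with $\mathbf u_2$ gives $\mathbf c_1'^T\mathbf v_2=\mathbf c_3'^T\mathbf u_2=0$. By step 2, $\mathbf c_1'$ and $\mathbf c_3'$ are multiples of $\mathbf c_1$ and $\mathbf c_3$. The arcs $[1,1]$ and $[3,3]$ then give $\mathbf c_1'=\rho_{11}\mathbf c_1$ and $\mathbf c_3'=\rho_{33}\mathbf c_3$.
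5. Testing $[1,3]$ with $\mathbf u_1$ gives $\rho_{33}\,y_3\,\mathbf c_3^T\mathbf u_1=\rho_{13}\,(jy_2+y_3\,\mathbf c_3^T\mathbf u_1)$, where $y_2,y_3$ and $\mathbf c_3^T\mathbf u_1$ are real and nonzero. Hence $\rho_{13}=\rho_{33}=0$. Testing with $\mathbf v_3$ now gives $\rho_{11}=0$.

So $c'=0$, as required. ■

Two solutions on the circle of $\mathbf w_\alpha$ have the same $\mathbf w\mathbf w^H$. Their cross blocks differ by a nonzero real multiple of

$$\boldsymbol\Delta_\alpha=j\,c(\mathbf Z)^*\,\mathbf Z\in\mathcal E_\alpha,\qquad\mathbf Z=\mathbf w_\alpha\mathbf y_\alpha^H. \tag{8}$$

The parameter $g_\alpha$ lets us steer this matrix.

**Lemma 5.** *Let $\alpha$ be short. As $g_\alpha$ alone ranges over an open interval within the chosen box, the matrices $\boldsymbol\Delta_\alpha$ span $\mathcal E_\alpha$.*

*Proof:* Put $\mathbf Z_1=\sigma_\alpha\mathbf u_p\mathbf y_\alpha^H$, $\mathbf Z_2=\tau_\alpha\mathbf v_q\mathbf y_\alpha^H$ and $\gamma_i=c(\mathbf Z_i)$. By Lemma 2, these stay fixed while $\phi_\alpha$ ranges over an interval. We have $\boldsymbol\Delta_\alpha=T(1,e^{j\phi_\alpha})$, where

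$$T(t,\zeta)=j(t\gamma_1^*+\zeta^*\gamma_2^*)\mathbf Z_1+j(t\gamma_2^*+\zeta\gamma_1^*)\mathbf Z_2$$

is real-linear on $\mathbb R\times\mathbb C$. If $T(t,\zeta)=\mathbf 0$, then $|t\gamma_1|=|\zeta\gamma_2|$ and $|t\gamma_2|=|\zeta\gamma_1|$. Since $|\gamma_1|\ne|\gamma_2|$, this forces $t=\zeta=0$. Thus $T$ is injective. The points $(1,e^{j\phi_\alpha})$ span $\mathbb R\times\mathbb C$, and $\dim\mathcal E_\alpha=3$. ■

**Theorem 3. (Seven equations suffice)** *For every $N\ge12$, there is an identifiable complex matrix with $N$ rows and $N^2-7$ columns. Consequently,*

$$N^2-7\le K_{\mathbb C}(N)\le N^2-4 .$$

*Proof:* Let $n=N-3\ge9$. The families $\mathcal A$, $\mathcal A+3$ and $\mathcal A+6$ consist of short arcs. They are disjoint, because their left endpoints differ modulo $n$. Shifting the indices is a complex-linear change of coordinates that only relabels the $\mathbf u_r$ and $\mathbf v_r$. Hence Lemma 4 applies to each family. Fix a generic $c$ for which (G1) and (G2) hold and all three families span $\mathcal E$.

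If we delete $s$ arcs from their union, some family loses at most $s/3$ arcs. Its remaining spaces have a sum of dimension at least $6n-1-s$. By ii), there is a set $\mathcal D$ of $6n-1$ short arcs such that one vector from each $\mathcal E_\alpha$, $\alpha\in\mathcal D$, gives a basis of $\mathcal E$. Equivalently, the determinant on $\mathcal E$ is a nonzero multilinear form on $\prod_{\alpha\in\mathcal D}\mathcal E_\alpha$.

Set $g_\beta=0$ outside $\mathcal D$, and process the arcs of $\mathcal D$ in order of nondecreasing length. At each arc, Lemma 5 provides a $g_\alpha$ for which substituting $\boldsymbol\Delta_\alpha$ leaves the form nonzero in its remaining arguments. By Lemma 2, this choice does not change the matrices already substituted. At the end, $\{\boldsymbol\Delta_\alpha\}_{\alpha\in\mathcal D}$ is a basis of $\mathcal E$.

Next, the vectors $\boldsymbol\lambda_\alpha$, $\alpha\in\mathcal D$, span $\mathbb R^3$. To see this, fix a nonzero $\mathbf x\in\mathbb R^3$. If $\mathbf u_p$ is not parallel to $\mathbf x$, then $\mathbf x^T(\mathbf u_p\times\mathbf v_q)=0$ for at most one $q$ modulo $n$. At most one $\mathbf u_p$ is parallel to $\mathbf x$. So $\mathbf x$ is orthogonal to at most $2n-1<|\mathcal D|$ of the $\boldsymbol\lambda_\alpha$.

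Choose three arcs of $\mathcal D$ with independent $\boldsymbol\lambda_\alpha$. Using Table I, give three solutions to each of them, two to every other arc of $\mathcal D$, and one to every arc outside $\mathcal D$. Take all base solutions on the circles of the $\mathbf w_\alpha$.

There are two kinds of differences. The $6n-1$ differences within a circle have zero $\mathbf w$-block, and their cross blocks are independent by (8). The other three have $\mathbf w$-blocks

$$\mathbf w_\alpha^*\mathbf w_\alpha^T-\mathbf w_\alpha\mathbf w_\alpha^H=2j\sigma_\alpha\tau_\alpha\sin\phi_\alpha\,(\mathbf u_p\mathbf v_q^T-\mathbf v_q\mathbf u_p^T).$$

These are independent because the three cross products $\mathbf u_p\times\mathbf v_q$ are. Hence all differences are independent. The system (4), (6) has exactly

$$n^2+(6n-1)+3=N^2-7$$

solutions up to scale, and they form an identifiable matrix. The upper bound is Theorem 1. ■

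## VI. Implications and Conclusion

The bounded codimension also makes exact recovery tractable.

**Corollary 1.** *For the matrices in Theorems 2 and 3, model (1) has a unique factorization with at most $K$ sources, up to scaling and permutation. Given $K$ linearly independent exact covariances, the columns can be computed in $N^{O(1)}$ arithmetic operations.*

*Proof:* The outer products in any other such factorization span a space of dimension at most $K$ containing $\mathcal S(\mathbf A)$. They therefore form a basis of $\mathcal S(\mathbf A)$, and (I2) gives uniqueness.

Linear algebra yields at most 24 equations defining $\mathcal S(\mathbf A)$. Add $\|\mathbf a\|^2=1$ and apply iii). Each connected component consists of unit multiples of a single column, and every column occurs. ■

The next result separates the KR criterion from PARAFAC and records the price of exceeding the count. Parts (a) and (b) are standard dimension arguments.

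**Proposition 1.** *Consider complex mixtures with $N^2-2N+2<K\le N^2$.*

*(a) Under (I1), the covariances (1) have infinitely many essentially different $K$-term unconstrained complex PARAFAC decompositions.*

*(b) The identifiable matrices form a set of Lebesgue measure zero.*

*(c) Under (I1), one can rotate a column by an angle of order $t$ while moving the KR subspace by only $O(t^2)$.*

*Proof:* (a) The projective variety of all complex rank-one matrices has dimension $2N-2$. It meets the complex span of $\mathcal S(\mathbf A)$ in dimension at least $K-(N^2-2N+2)\ge1$. Any point of the intersection can be exchanged into the basis $\{\mathbf a_k\mathbf a_k^H\}$.

(b) The space $\mathcal T=\{\mathbf a_1\mathbf x^H+\mathbf x\mathbf a_1^H:\mathbf x\in\mathbb C^N\}$ has real dimension $2N-1$. Since outer products span $\mathbb H_N$, almost every $\mathbf A$ satisfies (I1) and $\mathcal T+\mathcal S(\mathbf A)=\mathbb H_N$. The $N^2-K$ equations of the criterion then have independent gradients at $\mathbf a_1$. Their solutions near $\mathbf a_1$ form a manifold of real dimension $2N-(N^2-K)\ge3$. Finitely many complex lines cannot cover it.

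(c) We have $\dim(\mathcal T\cap\mathcal S(\mathbf A))\ge2$. Hence $\mathbf a_1\mathbf x^H+\mathbf x\mathbf a_1^H\in\mathcal S(\mathbf A)$ for some nonzero $\mathbf x\perp\mathbf a_1$. Replacing $\mathbf a_1$ by $\mathbf a_1+t\mathbf x$ changes its outer product by $t$ times this matrix, plus $t^2\mathbf x\mathbf x^H$. ■

By (c), a subspace error $\epsilon$ permits a column error of order at least $\sqrt\epsilon$ in this regime. Our results concern exact identifiability, and we make no claim about the convergence of the alternating projections algorithm of [1] on these mixtures.

In summary, for $N\ge12$ the KR subspace criterion identifies suitable mixtures with $2N-9$ more sources than the equation count allows, and this is within three sources of the best possible. It remains open whether the least codimension is 4, 5, 6 or 7. We have not optimized the constant 24 for real mixtures.
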